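\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the greedy guarantees for\\
non-submodular controllability metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summers and Kamgarpour justified greedy actuator selection for two non-submodular metrics, the minimum eigenvalue of the controllability Gramian and the negative trace of its inverse, by bounding their \emph{submodularity ratio} and \emph{curvature}. We give a short, self-contained proof of their guarantees. For the trace of the inverse, monotonicity and both bounds come from one matrix identity, with no eigenvalue perturbation theory. The explicit greedy guarantee then follows by adding one inequality per step, with no linear programming. The proof improves their submodularity ratio bounds and explicit approximation factors. Their curvature bound for the trace of the inverse is false as printed, but only at the empty set. We prove it at every other set and give an asymptotically sharp correction.
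\end{abstract}

\section{Introduction}
Choosing a few actuators that make a large network easy to control is a combinatorial problem, and it is usually attacked greedily. For nondecreasing submodular objectives, this is justified by the classical factor $1-1/e$ \cite{nemhauser}. Two natural measures of control energy fall outside that theory: the minimum eigenvalue of the controllability Gramian \cite{scl} and the negative trace of its inverse \cite{olshevsky}.

Summers and Kamgarpour \cite{sk} obtained guarantees for both. Their main result, on the trace of the inverse, is proved in two stages. First, they expand marginal gains eigenvalue by eigenvalue, use Weyl's inequalities to control the sign of each term, and bound the submodularity ratio and curvature through four chains of estimates. Second, they invoke a theorem of Bian et al.\ \cite{bian}, whose proof, following Conforti and Cornu\'ejols \cite{cc}, compares a family of linear programs. In the setting of sensor selection, Chamon, Pappas and Ribeiro \cite{chamon} proved a bound on the submodularity ratio that is linear in a ratio of extreme eigenvalues, but did not treat curvature. Kohara et al.\ \cite{kohara} combine that bound with an eigenvalue expansion for the curvature, and again invoke \cite{bian}.

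Here, we replace the first stage by the resolvent identity
\[
X(X^{-1}-Y^{-1})=(Y-X)Y^{-1}.
\]
After taking its trace, the submodularity ratio and the curvature need one line each. The only theorem of linear algebra used is that a symmetric matrix has an orthonormal eigenbasis. The second stage turns out to be unnecessary for the explicit guarantee, because the line that bounds the curvature already compares each greedy gain with a gain of the optimal set. To cover also the guarantee in terms of the exact submodularity ratio and curvature, we prove the theorem of Bian et al.\ by a short potential argument. No cited result is used in any proof.

Several ingredients have earlier sources. Inequality \eqref{eq:first} below and its use for nested sets are due to Chamon et al.\ \cite[Lemma 3 and Theorem 3]{chamon}. We derive it in two lines, observe that it also settles the curvature, and isolate the role of the empty set. This last step is needed to reach the constants of \cite{sk}, which the bounds stated in \cite{chamon,kohara} do not imply. The pairing of greedy and optimal elements follows Sviridenko, Vondr\'ak and Ward \cite[Section 8]{svw}. Neagu, Pemmaraju and Adhikari \cite{neagu} recently extended the theorem of Bian et al.\ to batches, using a recursion for runs that avoid the optimal set and a separate induction for the other runs. Our potential uses the same accounting as \cite{cc,bian,neagu} and treats all runs together.

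Section II fixes notation and recalls the claims of \cite{sk}. Section III contains the proofs. Section IV shows by examples which claims need correction and that the corrected curvature bound is asymptotically sharp. Section V concludes.

\section{Preliminaries}

\subsection{Set functions and the greedy algorithm}
Let $V=\{1,\dots,M\}$, let $1\le k\le M$, and let $f:2^V\to\R$ be nondecreasing. Write
\[
f^*=\max_{|S|\le k}f(S),\qquad \rho_\Omega(S)=f(S\cup\Omega)-f(S),
\]
and identify $\omega$ with $\{\omega\}$. By monotonicity, there is a set $O$ with $|O|=k$ and $f(O)=f^*$.

The greedy algorithm starts from $S_0=\emptyset$. For $i=1,\dots,k$ it sets $S_i=S_{i-1}\cup g_i$, where $g_i$ maximizes $\rho_\omega(S_{i-1})$ over $\omega\notin S_{i-1}$, with ties broken arbitrarily. We say that it \emph{achieves the factor} $\kappa$ if
\[
f(S_k)-f(\emptyset)\ge\kappa\,\big(f^*-f(\emptyset)\big).
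\]

\begin{defi}[\cite{daskempe,bian}]
The \emph{submodularity ratio} is the largest $\gamma\in[0,1]$ with
\begin{equation}\label{eq:gamma}
\sum_{\omega\in\Omega\setminus S}\rho_\omega(S)\ge\gamma\,\rho_\Omega(S),
\quad\forall\, S,\Omega\subseteq V.
\end{equation}
\end{defi}

\begin{defi}[\cite{bian}]
The \emph{curvature} is the smallest $\alpha\in[0,1]$ such that, for every $\omega\in V$,
\begin{equation}\label{eq:alpha}
\rho_\omega(S)\ge(1-\alpha)\,\rho_\omega(T),
\quad\forall\, T\subseteq S\subseteq V\setminus\omega.
\end{equation}
\end{defi}

To show that $\gamma\ge\kappa$ for some $\kappa\in[0,1]$, it suffices to check, for every $\omega$, that
\begin{equation}\label{eq:nested}
\rho_\omega(S)\ge\kappa\,\rho_\omega(T),
\quad\forall\, S\subsetneq T\subseteq V\setminus\omega.
\end{equation}
Indeed, the inequality is trivial for $T=S$, and adding the elements of $\Omega\setminus S$ one at a time writes $\rho_\Omega(S)$ as a sum of terms $\rho_\omega(T)$ with $T\supseteq S$. This telescoping step is standard; see, e.g., \cite{guo}.

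\begin{thm}[Bian et al.\ \cite{bian}]\label{thm:bian}
If a nondecreasing $f$ satisfies \eqref{eq:gamma} and \eqref{eq:alpha} with constants $\gamma,\alpha\in[0,1]$, then the greedy algorithm achieves the factor $\frac1\alpha(1-e^{-\alpha\gamma})$, read as $\gamma$ when $\alpha=0$.
\end{thm}

We prove Theorem \ref{thm:bian} in Section \ref{sec:exact}. Our bounds on $\gamma$ and $\alpha$ and our explicit factors do not depend on it.

\subsection{Gramian metrics}
Consider the system $\dot x=Ax+Bu$ with a stable matrix $A\in\R^{n\times n}$. Actuator $\omega\in V$ contributes a nonzero column $b_\omega$ to $B$. The controllability Gramian of a set $S$ is
\[
W_S=\sum_{\omega\in S}W_\omega,\qquad
W_\omega=\int_0^\infty e^{At}b_\omega b_\omega^Te^{A^Tt}\,dt\succeq0.
\]
For the trace of the inverse we assume, as in \cite{sk}, that base actuators $B_0$ with Gramian $W_{B_0}\succ0$ are present, and we put $\bar W_S=W_{B_0}+W_S$. With $\lambda_1$ and $\lambda_n$ denoting the largest and smallest eigenvalues, let
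\[
m_0=\lambda_n(\bar W_\emptyset),\quad
m=\min_{\omega\in V}\lambda_n(\bar W_\omega),\quad
L=\lambda_1(\bar W_V).
\]
Since every $W_\omega$ is positive semidefinite, $0<m_0\le m\le L$ and
\begin{equation}\label{eq:range}
m_0I\preceq\bar W_S\preceq LI,\qquad
mI\preceq\bar W_S\ \text{ if }S\ne\emptyset.
\end{equation}

For $f(S)=-\tr(\bar W_S^{-1})$, Proposition 2 of \cite{sk} asserts monotonicity, $\gamma\ge c$ and $\alpha\le1-c$, where
\begin{equation}\label{eq:c}
c=\frac{\min_{\omega}\tr W_\omega}{\max_{\omega}\tr W_\omega}\cdot\frac{m^2}{L^2},
\qquad 0<c\le\frac{m^2}{L^2}.
\end{equation}
Inserting these bounds in Theorem \ref{thm:bian} gives the explicit factor
\begin{equation}\label{eq:oldfactor}
\frac{1-e^{-c(1-c)}}{1-c}\le c.
\end{equation}
The argument in \cite{sk} uses $mI\preceq\bar W_S$ also for $S=\emptyset$, where it can fail. We will see that the bound on $\gamma$ and the factor \eqref{eq:oldfactor} are nevertheless correct. The bound on $\alpha$ is correct except for the constraints \eqref{eq:alpha} with $T=\emptyset$. The statement in \cite{sk} also displays $\gamma<1$ and $\alpha>0$, which do not hold for every system. Counterexamples are given in Section \ref{sec:cases}.

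\section{Performance guarantees for the Gramian metrics}
If $P$ is symmetric and $Q\succeq0$, then
\begin{equation}\label{eq:trace}
\lambda_n(P)\tr Q\le\tr(PQ)\le\lambda_1(P)\tr Q.
\end{equation}
To see this, compute the trace in an orthonormal eigenbasis of $P$, where $Q$ has nonnegative diagonal entries. We need one more matrix fact.

\begin{lem}\label{lem:id}
Let $X\succ0$, $H\succeq0$, $Y=X+H$ and $D=X^{-1}-Y^{-1}$. Then $XD=HY^{-1}$ and $D\succeq0$.
\end{lem}
\begin{proof}
We have $XD=I-XY^{-1}=HY^{-1}$. Hence
\[
D=(D+Y^{-1})XD=DXD+Y^{-1}HY^{-1}\succeq0.\qedhere
\]
\end{proof}

\subsection{The minimum eigenvalue}
For this metric the estimate is that of \cite{sk}, made once for each actuator.

\begin{prop}\label{prop:min}
The function $f(S)=\lambda_n(W_S)$ satisfies $f(\emptyset)=0$ and is nonnegative and nondecreasing. Moreover, $\gamma\ge\kappa$ and $\alpha\le1-\kappa$, where
\[
\kappa=\min_{\omega\in V}\frac{\lambda_n(W_\omega)}{\lambda_1(W_\omega)}
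\ge\frac{\min_\omega\lambda_n(W_\omega)}{\max_\omega\lambda_1(W_\omega)}.
\]
\end{prop}
\begin{proof}
Clearly $f(\emptyset)=0$. Adding $\omega\notin S$ to $S$ raises $v^TW_Sv$, for every unit vector $v$, by an amount in $[\lambda_n(W_\omega),\lambda_1(W_\omega)]$. The same is then true of the minimum over $v$, which is $f(S)$. Thus $\rho_\omega(S)\ge\kappa\rho_\omega(T)\ge0$ for all $S,T\subseteq V\setminus\omega$. This gives monotonicity, \eqref{eq:alpha} and \eqref{eq:nested}.
\end{proof}

\subsection{The trace of the inverse}

\begin{prop}\label{prop:trace}
The function $f(S)=-\tr(\bar W_S^{-1})$ is nondecreasing, and
\[
\gamma\ge\frac mL\ge c>0,\qquad \alpha\le1-\frac{m_0m}{L^2}<1.
\]
Moreover, for all $\omega\in V$ and $S,T\subseteq V\setminus\omega$ with $T\ne\emptyset$,
\begin{equation}\label{eq:compare}
\rho_\omega(S)\ge\frac{m^2}{L^2}\,\rho_\omega(T)\ge c\,\rho_\omega(T).
\end{equation}
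\end{prop}
\begin{proof}
Fix $\omega$, and for $S\subseteq V\setminus\omega$ put $\tau(S)=\tr(W_\omega\bar W_{S\cup\omega}^{-1})$. By Lemma \ref{lem:id}, $\bar W_S^{-1}$ decreases in the semidefinite order as $S$ grows. So $f$ is nondecreasing and, by \eqref{eq:trace}, $\tau$ is nonincreasing.

Apply Lemma \ref{lem:id} with $X=\bar W_S$ and $H=W_\omega$. Then $\tr D=\rho_\omega(S)$ and $\tr(XD)=\tau(S)$, so \eqref{eq:range} and \eqref{eq:trace} give
\begin{equation}\label{eq:first}
\lambda_n(\bar W_S)\,\rho_\omega(S)\le\tau(S)\le L\,\rho_\omega(S).
\end{equation}
Applied to the definition of $\tau$, they give
\begin{equation}\label{eq:second}
m\,\tau(S)\le\tr W_\omega\le L\,\tau(S).
\end{equation}

If $S\subsetneq T\subseteq V\setminus\omega$, then $T\neq\emptyset$, and \eqref{eq:first} yields
\[
m\,\rho_\omega(T)\le\tau(T)\le\tau(S)\le L\,\rho_\omega(S).
\]
This is \eqref{eq:nested} with $\kappa=m/L$. For arbitrary $S,T\subseteq V\setminus\omega$, \eqref{eq:first} and \eqref{eq:second} yield
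\[
m\,\lambda_n(\bar W_T)\,\rho_\omega(T)\le\tr W_\omega\le L^2\rho_\omega(S).
\]
By \eqref{eq:range}, this gives both the curvature bound and \eqref{eq:compare}.
\end{proof}

Excluding $T=\emptyset$ from \eqref{eq:compare} costs nothing in the greedy guarantee, because the greedy set and the optimal set are both built up from the empty set.

\begin{cor}\label{cor:greedy}
For $f(S)=-\tr(\bar W_S^{-1})$, the greedy algorithm achieves the factor $m^2/L^2$, and hence the factor \eqref{eq:oldfactor}.
\end{cor}
\begin{proof}
List $O$ as $o_1,\dots,o_k$ so that $o_i=g_i$ whenever $g_i\in O$. Then $o_i\notin S_{i-1}$ for every $i$. With $O_i=\{o_1,\dots,o_i\}$,
\[
\rho_{g_i}(S_{i-1})\ge\rho_{o_i}(S_{i-1})\ge\frac{m^2}{L^2}\,\rho_{o_i}(O_{i-1}).
\]
The first inequality is the greedy rule. The second is \eqref{eq:compare} for $i\ge2$, and holds for $i=1$ because $S_0=O_0=\emptyset$. Summing over $i$, the two ends telescope to $f(S_k)-f(\emptyset)$ and $(m^2/L^2)(f^*-f(\emptyset))$.
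\end{proof}

\textbf{Remark:} The same summation gives the factor $\kappa$ in the setting of Proposition \ref{prop:min}. Proposition \ref{prop:trace} uses only that $\bar W_S$ is a positive definite matrix plus a sum of positive semidefinite ones. It therefore also implies the bounds $\gamma\ge m_0/L$ and $\alpha\le1-m_0^2/L^2$ of \cite[Theorem 1]{kohara}.

\subsection{The guarantee with exact parameters}\label{sec:exact}
Corollary 1 of \cite{sk} is Theorem \ref{thm:bian} for $f(S)=-\tr(\bar W_S^{-1})$, which is nondecreasing by Proposition \ref{prop:trace}. It remains to prove that theorem.

\begin{proof}[Proof of Theorem \ref{thm:bian}]
Let $\psi(y)=\int_0^ye^{-\alpha u}\,du$ for $y\ge0$. This function is concave, with $0\le\psi(y)\le y$ and $\psi'=1-\alpha\psi\le1$. Put
\[
r_i=\rho_O(S_i)\ge0,\qquad q_i=|O\setminus S_i|\ge k-i.
\]
Let $y_i=\gamma(k-i)/q_i$ for $i<k$, and let $y_k=0$. Then $0\le y_i\le\gamma$ and $q_iy_i=\gamma(k-i)$ for all $i$. We show that
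\[
\Phi_i=f(S_i)+\psi(y_i)\,r_i
\]
is nondecreasing in $i$. This suffices, since $\Phi_k=f(S_k)$ and $\Phi_0=f(\emptyset)+\psi(\gamma)(f^*-f(\emptyset))$.

Fix $i<k$. Write $r,q,y$ for the values at $i$, and $r_+,y_+$ for those at $i+1$. Let $g=g_{i+1}$, $\delta=\rho_g(S_i)$ and $h=\gamma/q$. The greedy rule and \eqref{eq:gamma} give $\delta\ge hr$. Also, $r_+=r-\delta+\rho_g(S_i\cup O)$. Set $\theta=\alpha$ if $g\notin O$, and $\theta=1$ if $g\in O$. We claim that
\begin{equation}\label{eq:step}
r_+\ge r-\theta\delta,\qquad
\psi(y)-\psi(y_+)\le h\big(1-\theta\psi(y_+)\big).
\end{equation}
If $g\notin O$, the first inequality follows from \eqref{eq:alpha}. In this case $y-y_+=h$, so the second follows from concavity. If $g\in O$, the first is an equality. In this case $qy=\gamma+(q-1)y_+$, so $y-y_+=(\gamma-y_+)/q\ge0$ and
\[
\psi(y)-\psi(y_+)\le\frac{\gamma-y_+}{q}\le h(1-y_+)\le h\big(1-\psi(y_+)\big).
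\]
This proves \eqref{eq:step}. Since $0\le\psi(y_+)\le1$, we conclude that
\begin{align*}
\Phi_{i+1}-\Phi_i
&\ge\delta\big(1-\theta\psi(y_+)\big)-r\big(\psi(y)-\psi(y_+)\big)\\
&\ge(\delta-hr)\big(1-\theta\psi(y_+)\big)\ge0.\qedhere
\end{align*}
\end{proof}

\section{Case Studies}\label{sec:cases}
Two exactly solvable systems account for every point at which Proposition \ref{prop:trace} says less than \cite[Proposition 2]{sk}. In both, $A=-I/2$, so an input matrix $B$ has Gramian $BB^T$.

\emph{A scalar system.} Let $n=1$, $B_0=\sqrt\epsilon$ with $\epsilon>0$, and $b_\omega=\pm1$ for each of $M\ge2$ actuators. Then $\bar W_S=\epsilon+|S|$, and for $\omega\notin S$,
\[
\rho_\omega(S)=\frac1{(\epsilon+|S|)(\epsilon+|S|+1)}.
\]
The tightest constraint in \eqref{eq:alpha} has $T=\emptyset$ and $|S|=M-1$, so
\[
1-\alpha=\frac{\epsilon(\epsilon+1)}{(\epsilon+M-1)(\epsilon+M)},\qquad
c=\frac{(\epsilon+1)^2}{(\epsilon+M)^2}.
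\]
For $M=2$ and $\epsilon=1$ we get $\alpha=2/3>5/9=1-c$, which contradicts the printed curvature bound. As $\epsilon\to0$, we have $1-\alpha\to0$ while $c\to1/M^2$. Hence no fixed positive multiple of $c$ is a lower bound for $1-\alpha$. In contrast,
\[
1-\alpha=\frac{\epsilon+M}{\epsilon+M-1}\cdot\frac{m_0m}{L^2},
\]
so the lower bound on $1-\alpha$ in Proposition \ref{prop:trace} is attained up to a factor that tends to $1$ as $M\to\infty$.

\emph{A decoupled system.} Let $n=M=2$ and $B_0=I$, and let $b_1,b_2$ be the standard basis vectors. Then $f(S)=-2+|S|/2$, so $\gamma=1$ and $\alpha=0$. The strict inequalities $\gamma<1$ and $\alpha>0$ in \cite{sk} must therefore be read as saying that the metric is neither submodular nor supermodular in general.

\section{Conclusions}
One matrix identity gives monotonicity, the submodularity ratio bound and the curvature bound for the trace of the inverse Gramian, and one summation gives the explicit greedy guarantee. All the performance guarantees of \cite{sk} hold, and the explicit ones hold with better constants. The curvature bound for this metric needs a correction at the empty set, where the smallest eigenvalue of the base Gramian enters. The factor $m^2/L^2$ is unaffected by that correction, although it is still conservative when the Gramians are poorly conditioned.

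\end{document}
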